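\documentclass[12pt,onecolumn,fleqn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\col}{\mathrm{col}}

\begin{document}

\title{A minimal order distributed observer\\ for nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many states a network of observers needs to estimate the state of a nonlinear plant at every node. The plant is smooth, evolves in a compact region of $\R^n$, and is strongly differentially observable from all measurements together. The network is a strongly connected directed graph with $N\geq 2$ nodes and a common clock. Each node forms its estimate from its own state and measurement. Let $d_i$ be the least number of functions that complete the output map of node $i$ to an embedding of the region. We construct a time-periodic distributed observer with exactly $d_i$ states at node $i$. It converges from all initial conditions at any prescribed exponential rate and is robust to measurement noise. No observer of this architecture that is exact when correctly initialized has fewer states at any node. The minimal order is therefore $\sum_i d_i$, regardless of the graph and of the plant dynamics. For linear output maps of rank $p_i$ it equals $Nn-\sum_i p_i$, the order that Han, Trentelman, Wang and Shen obtained for linear plants. The corresponding statement for a single observer is false.
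\end{abstract}

\section{Introduction}

A distributed observer estimates the state of one plant at all nodes of a sensor network. A node usually measures too little to determine the state, and it makes up for this by listening to its neighbours. Since every node maintains an estimate, the total order grows with the network, and one would like to know how many states are really needed.

Consider first an observable linear plant of order $n$ and a strongly connected network of $N$ nodes. Observers of order $Nn+N-1$ were given in \cite{Park,WangMorse}, and observers of order $Nn$ in \cite{Kim,Mitra}. Han, Trentelman, Wang and Shen \cite{Han} reached $Nn-\sum_i p_i$, where $p_i$ is the rank of the $i$th output matrix, and asked for the minimal order on a given graph. Their count is the network version of Luenberger's $n-p$ \cite{Luenberger}: each node stores the coordinates that it does not measure, and nothing else. Their proof depends on linearity through the observability decompositions at the nodes.

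The standard general constructions for nonlinear plants use more states, even without a network. High-gain observers store enough output derivatives to embed the state \cite{Gauthier}. The existence theory of Kazantzis--Kravaris/Luenberger observers uses about $2n$ states per output \cite{Andrieu,Brivadis}. Such observers can often be rewritten in the plant coordinates, but the additional states remain \cite{Bernard}. Observers of order $n-p$ are available under further geometric or contraction conditions \cite{Sanfelice,Yi}. Distributed observers for nonlinear plants likewise rely on additional structure, such as growth conditions, normal forms or contraction inequalities \cite{Battilotti,Wu,Triangular,Learning}. To our knowledge, their minimal order has not been determined.

In this paper the plant is
\begin{equation}\label{plant}
\dot x=f(x),\qquad y_i=h_i(x),\quad i=1,\dots,N,
\end{equation}
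where $x$ stays in a compact set $X\subset\R^n$ and $y_i\in\R^{m_i}$ is measured at node $i$. We assume only strong differential observability from the joint output. For analytic plants this assumption is necessary for fast and robust estimation (Proposition~\ref{necessary}). We keep the architecture of \cite{Han}: messages drive the state of a node, and the estimate is a function of that state and the local measurement. We allow the gains to depend on time.

Our main result is that for $N\geq2$ it is still enough for each node to store what it does not measure. The minimal order is found by solving a static embedding problem for each sensor separately. For linear sensors it is $Nn-\sum_i p_i$, however nonlinear $f$ may be. The lower bound is elementary, and the work lies in attaining it globally without a single spare state. This is a property of networks. In Example~\ref{single}, a sensor needs more than one state when it works alone, but only one when it is connected to a neighbour that measures nothing.

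The construction has three ingredients.
\begin{itemize}
\item A node evaluates derivatives of its innovation by adding them to its own state, while a neighbour holds the reference. We use modulating functions for this \cite{Shinbrot}. Computing in a memory that is already occupied is in the spirit of \cite{Buhrman}.
\item A local correction contracts small errors. It is a regularized form of the projection and averaging scheme of \cite{Mou}, which was applied to linear observers in \cite{Hybrid}.
\item A periodic search runs through finitely many guesses of the state. A node moves towards the current guess only to the extent that its own data are inconsistent. A good guess then attracts the whole network, and a bad guess leaves a correct estimate unchanged. Exhaustive search is familiar from adaptive control \cite{Martensson}, and periodic time variation from nonlinear stabilization \cite{Coron}.
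\end{itemize}

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

\noindent\emph{Notation}: We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\Ball_R$ for the closed ball of radius $R$ about the origin, and $\col(\cdot)$ for vertical stacking. The Jacobian of $g$ is $\partial g$, and $L_fg=(\partial g)f$. Smooth means $C^\infty$. The letter $c$ denotes positive constants that may change from line to line. The class $\cB$ consists of the smooth maps whose derivatives of each order $\geq1$ are bounded. It is closed under composition. By the variational equations, the time-one map of a vector field in $\cB$ belongs to $\cB$, as a function of the initial state and any parameters.

A directed graph $\cG=(\cN,\cE)$ has nodes $\cN=\{1,\dots,N\}$ and no self-loops. An edge $(j,i)$ means that $i$ receives the message of $j$, and $\cN_i=\{j:(j,i)\in\cE\}$. If $N\geq2$ and $\cG$ is strongly connected, then every node has an incoming and an outgoing edge, and every node is the end of a walk that uses all edges.

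A smooth map $\Theta$ on $\R^n$ \emph{embeds} a compact set $X$ if it is injective on $X$ and $\partial\Theta$ has rank $n$ on $X$. We use the standard fact that there is then a smooth, compactly supported $\psi$ with $\psi(\Theta(x))=x$ on a neighbourhood of $X$.

\subsection{Problem formulation and main result}

Let $f$ and $h=\col(h_1,\dots,h_N)$ be smooth. Throughout, $X$ is nonempty, compact, forward invariant for \eqref{plant}, and equal to the closure of its interior. Strong differential observability is the following condition.
\begin{itemize}
\item[(O)] For some $\nu\geq1$, the map $H_\nu=\col(h,L_fh,\dots,L_f^\nu h)$ embeds $X$.
\end{itemize}
No observability or constant rank condition is imposed on an individual $h_i$.

A \emph{distributed observer} consists of systems
\begin{equation}\label{general}
\dot z_i=F_i\big(t,z_i,y_i,(\mu_j)_{j\in\cN_i}\big),\qquad
\hat x_i=G_i(t,z_i,y_i),\qquad \mu_i=\Gamma_i(t,z_i,y_i),
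\end{equation}
with smooth $F_i,G_i,\Gamma_i$, states $z_i\in\R^{k_i}$, and messages $\mu_i$ of any dimension. Its order is $\sum_ik_i$. It is \emph{exact} if there are smooth maps $\theta_i(t,x)$ such that, for every $t_0$ and every plant trajectory with $x(t_0)\in X$, the functions $z_i=\theta_i(t,x(t))$ solve \eqref{general} for $t\geq t_0$ and give $\hat x_i=x$. This is Luenberger's requirement that a correctly initialized observer makes no error.

Put $z=\col(z_i)$ and $\theta=\col(\theta_i)$. An exact observer \emph{achieves robust omniscience at rate $\alpha$} if there is a constant $c$ such that, when the measurement is $y=h(x)+v$,
\begin{equation}\label{iss}
|\hat x_i(t)-x(t)|\leq c\exp(-\alpha(t-t_0))\,|z(t_0)-\theta(t_0,x(t_0))|+c\sup_{[t_0,t]}|v|.
\end{equation}
This must hold for all $i$, all $t\geq t_0$, all $x(t_0)\in X$, all $z(t_0)$ and all bounded measurable $v$.

Finally, define
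\begin{equation}\label{di}
d_i:=\min\{d:\ \col(\phi,h_i)\text{ embeds $X$ for some smooth }\phi:\R^n\to\R^d\}.
\end{equation}
Clearly $d_i\leq n$. If $h_i(x)=C_ix$ and $\mathrm{rank}\,C_i=p_i$, then $d_i=n-p_i$. In general $d_i$ is a global quantity. For the range sensor $h_i(x)=|x|^2$ it is $n-1$ if $X\subset\{x_1>0\}$. By the Borsuk--Ulam theorem, it is $n$ if $X$ contains a sphere about the origin.

\begin{theorem}\label{main}
Assume that (O) holds, that $N\geq2$, and that $\cG$ is strongly connected.
\begin{itemize}
\item[(i)] For every $\alpha>0$ there is an exact distributed observer with $k_i=d_i$ for all $i$ that achieves robust omniscience at rate $\alpha$. It is periodic in $t$ and globally Lipschitz in its other arguments.
\item[(ii)] Every exact distributed observer \eqref{general} has $k_i\geq d_i$ for all $i$.
\end{itemize}
Thus the minimal order is $\sum_id_i$. If $h_i(x)=C_ix$ for all $i$, it equals $Nn-\sum_ip_i$, and it is attained with messages $\mu_i=\hat x_i$ that are linear in $(z_i,y_i)$.
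\end{theorem}

We prove (i) in Section~\ref{design} and (ii) in Section~\ref{minimality}.

\section{Design of the distributed observer}\label{design}

We assume (O) and $N\geq 2$ throughout this section. There are finitely many strongly connected graphs on $\cN$, and every choice below is made for all of them at once.

Choose $\phi_i$ attaining \eqref{di}. After changing $f$, $h_i$ and $\phi_i$ outside a neighbourhood of $X$, we may assume that they have compact support. Choose $\psi_i\in\cB$ and a bounded open set $U\supset X$ such that $H_\nu$ is injective on $U$ and
\begin{equation}\label{inverse}
\psi_i(\phi_i(x),h_i(x))=x,\qquad x\in U,\ i\in\cN.
\end{equation}
Let $\chi$ be a smooth function that equals $0$ near $X$ and $1$ outside $U$, and put $g_i=L_f\phi_i$. The observer at node $i$ will be
\begin{equation}\label{obs}
\begin{aligned}
\dot z_i&=g_i(\hat x_i)-\dot B_i(t)y_i+\sum_{j\in\cN_i}\big(\kappa_{ij}(t,s_i,y_i,\mu_j)-B_{ij}(t)L_fh_i(\hat x_j)\big),\\
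s_i&=z_i+B_i(t)y_i,\qquad \hat x_i=\psi_i(s_i,y_i),\qquad \mu_i=(\hat x_i,s_i),
\end{aligned}
\end{equation}
where $z_i\in\R^{d_i}$ and $B_i=\sum_{j\in\cN_i}B_{ij}$. The functions $\kappa_{ij}$ and the matrices $B_{ij}$ are to be designed. Nodes with $d_i=0$ are allowed; their vectors $z_i,s_i$ are void.

Until the proof of Theorem~\ref{final} we take $v=0$. Define $e_i=s_i-\phi_i(x)$ and $e=\col(e_i)$. Then
\begin{equation}\label{error}
\dot e_i=g_i(\hat x_i)-g_i(x)+\sum_{j\in\cN_i}\big(\kappa_{ij}+B_{ij}(t)w_{ij}\big),\qquad
w_{ij}:=L_fh_i(x)-L_fh_i(\hat x_j).
\end{equation}
We regard $\hat x_j=\psi_j(s_j,h_j(x))$, and hence $w_{ij}$, as functions of $(x,s_j)$. Let $\cD$ denote differentiation along the \emph{free motion}
\begin{equation}\label{free}
\dot x=f(x),\qquad \dot s_j=g_j(\hat x_j),\quad j\in\cN.
\end{equation}
For $j\neq i$ define the residuals
\begin{equation}\label{residuals}
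\begin{aligned}
u_{ij}&:=s_i-\phi_i(\hat x_j),\\
W_{ij}(x,s_j)&:=\col\big(\chi(\hat x_j),\ h_i(x)-h_i(\hat x_j),\ w_{ij},\cD w_{ij},\dots,\cD^{\nu-1}w_{ij}\big).
\end{aligned}
\end{equation}
It is important that $W_{ij}$ does not depend on $s_i$. Every $\cD^rw_{ij}$ is bounded and belongs to $\cB$. For $x\in X$, the free motion preserves the condition $e_j=0$. Hence $W_{ij}$ and all $\cD^rw_{ij}$ vanish when $x\in X$ and $e_j=0$.

We also need the following matrices, which are smooth functions of $x\in\R^n$:
\[
\begin{aligned}
&C_i=\partial h_i,\qquad \Phi_i=\partial\phi_i,\qquad P_i=\partial_s\psi_i,\qquad Q_i=\partial_y\psi_i,\\
&J_{ij}=-\partial_{s_j}\col(w_{ij},\dots,\cD^{\nu-1}w_{ij}),\qquad O_{ij}=J_{ij}\Phi_j.
\end{aligned}
\]
The derivatives are taken at $e=0$. By \eqref{inverse}, $P_i\Phi_i+Q_iC_i=I$ on $U$.

The free estimate $\hat x_j(t)$ is driven by $y_j$, so in general it is not a plant trajectory. Nevertheless, the residuals detect every error.

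\begin{lemma}\label{detect}
Let $x\in X$.
\begin{itemize}
\item[(a)] If $u_{ij}=0$ and $W_{ij}=0$ for all $(j,i)\in\cE$, then $e=0$.
\item[(b)] If $C_i\xi=0$ for all $i$ and $O_{ij}\xi=0$ for all $(j,i)\in\cE$, then $\xi=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For an edge $(j,i)$ we have $\hat x_j\in U$, $s_i=\phi_i(\hat x_j)$ and $h_i(x)=h_i(\hat x_j)$. Thus $\hat x_i=\hat x_j$ by \eqref{inverse}. All estimates therefore equal one point $\bar x\in U$, with $s_i=\phi_i(\bar x)$ for all $i$ and $h(\bar x)=h(x)$.

Let $(x(t),s(t))$ follow \eqref{free}, let $\bar x(t)$ be the plant trajectory from $\bar x$, and put $\omega(t)=h(x(t))-h(\bar x(t))$. As $t\downarrow0$ we have $\omega=O(t)$, and $w_{ij}(t)=O(t^\nu)$ on every edge. Suppose that $\omega=O(t^k)$ with $1\leq k\leq\nu$. Both $s_j(t)$ and $\phi_j(\bar x(t))$ solve $\dot s=g_j(\psi_j(s,y))$ from the same initial value, with inputs $y=h_j(x(t))$ and $y=h_j(\bar x(t))$ respectively. By Gronwall's inequality they differ by $O(t^{k+1})$, so $\hat x_j(t)-\bar x(t)=O(t^k)$. Taking any $j\in\cN_i$, we get
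\[
\dot\omega_i=w_{ij}+L_fh_i(\hat x_j)-L_fh_i(\bar x)=O(t^k).
\]
Thus $\omega=O(t^{k+1})$, and by induction $\omega=O(t^{\nu+1})$. This says that $H_\nu(x)=H_\nu(\bar x)$. Hence $\bar x=x$ and $e=0$.

(b) We linearize this argument along $x(t)$. Let $\xi(t)$ solve $\dot\xi=(\partial f)\xi$ from the given $\xi$, and put $\omega_i=C_i\xi$. Let $\sigma_j$ solve the linearized free motion $\dot\sigma_j=(\partial g_j)P_j\sigma_j$ with $\sigma_j(0)=\Phi_j\xi(0)$. The hypotheses say that $\omega=O(t)$ and that $(\partial L_fh_i)P_j\sigma_j=O(t^\nu)$ on every edge. Moreover
\[
\tfrac{d}{dt}(\Phi_j\xi)=(\partial g_j)\xi=(\partial g_j)(P_j\Phi_j\xi+Q_j\omega_j).
\]
If $\omega=O(t^k)$ with $k\leq\nu$, it follows that $\sigma_j-\Phi_j\xi=O(t^{k+1})$ and $P_j\sigma_j-\xi=O(t^k)$. Then $\dot\omega_i=(\partial L_fh_i)\xi=O(t^k)$. By induction $\omega=O(t^{\nu+1})$, so $\partial H_\nu(x)\xi(0)=0$ and $\xi(0)=0$.
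\end{proof}

We first solve a discrete problem in which $x\in X$ is frozen, and afterwards execute its solution quickly in continuous time.

A smooth function $a(s_i,y_i,\mu_j)\in\R^{d_i}$ is \emph{consistent} if it vanishes at $\big(\phi_i(x),h_i(x),(x,\phi_j(x))\big)$ for all $x\in X$. A \emph{step} belongs to an ordered pair $(j,i)$ with $j\neq i$. It changes only $s_i$, and it is skipped if $(j,i)\notin\cE$. There are two kinds.
\begin{itemize}
\item A \emph{flow step} is the time-one map of $s_i'=a(s_i,y_i,\mu_j)$, where $a\in\cB$ is consistent and $y_i,\mu_j$ are held fixed.
\item A \emph{shift step} is $s_i\leftarrow s_i+B\,\cD^rw_{ij}(x,s_j)$, where $B$ is a constant matrix and $0\leq r<\nu$.
\end{itemize}
A \emph{program} is a finite sequence of steps. It acts on the error by a map $\Psi(x,e)$ in $\cB$, with $\Psi(x,0)=0$ on $X$. When composing programs we suppress $x$. For any map in $\cB$ that vanishes on $X\times\{0\}$, the formula $\Psi(x,e)=\int_0^1\partial_e\Psi(x,\sigma e)e\,d\sigma$ gives
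\begin{equation}\label{lip}
|\Psi(x,e)-\Psi(x',e')|\leq c|e-e'|+c|x-x'||e|,\qquad x,x'\in X.
\end{equation}

A map is \emph{admissible} if, for each $R$, it agrees with some program on $X\times\Ball_R$. Compositions of admissible maps are admissible. If $a$ is consistent and its flow exists on $[0,1]$, then its time-one map is admissible even when $a\notin\cB$: multiply $a$ by a cutoff function that equals one on the compact set swept out by its arguments. A \emph{sweep} applies a given type of update once for each ordered pair, in a fixed order.

\begin{lemma}\label{affine}
For a smooth scalar function $\lambda(\mu_j)>0$ and a smooth matrix function $K(\mu_j)$, the following update is admissible:
\begin{equation}\label{update}
s_i\leftarrow\phi_i(\hat x_j)+\lambda(\mu_j)u_{ij}+K(\mu_j)W_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
Steps that belong to $(j,i)$ change neither $\mu_j$ nor $W_{ij}$. The flow of $a=(\ln\lambda)u_{ij}$ multiplies $u_{ij}$ by $\lambda$. It remains to add $KW_{ij}$ to $u_{ij}$. The contribution of the first two blocks of $W_{ij}$ is a consistent function of $(y_i,\mu_j)$, so it is added by a flow.

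For the other blocks, let $b(\mu_j)>0$ be smooth. Multiply $u_{ij}$ by $1/b$, apply a shift step, and multiply $u_{ij}$ by $b$. The net effect is to add $bB\,\cD^rw_{ij}$. Every entry $k$ of $K$ is a difference of positive smooth functions, $k=(1+k+k^2)-(1+k^2)$. So finitely many such operations add the remaining terms.
\end{proof}

The next lemma deals with small errors. Since the rank of $C_i$ may vary with $x$, we cannot project smoothly onto its kernel, and we use a regularized projection instead.

\begin{lemma}\label{local}
There are a program $\Lambda$ and $\rho>0$ such that $|\Lambda(x,e)|\leq|e|/2$ for all $x\in X$ and $e\in\Ball_\rho$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $\delta|O_{ij}|^2\leq1$ on $X$ for all pairs. For $\gamma\geq1$ put
\[
E_i=(I+\gamma C_i^TC_i)^{-1},\qquad A_{ij}=(I-\delta O_{ij}^TO_{ij})E_j.
\]
The singular value decomposition gives $|C_iE_i|\leq1/(2\sqrt\gamma)$.

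For each graph and each node, fix a walk that uses all edges and ends at that node. Let $\ell$ bound the lengths of these walks. We claim that the product of the $A_{ij}$ along each walk has norm at most $1-\epsilon$, with $\epsilon>0$ independent of $x\in X$ and $\gamma\geq1$. Each factor $S=E_j$ or $S=I-\delta O_{ij}^TO_{ij}$ is symmetric with spectrum in $[0,1]$, so
\[
|\xi|^2-|S\xi|^2\geq\xi^T(I-S)\xi\geq|\xi-S\xi|^2.
\]
If the claim fails, there is a sequence of points $x$, gains $\gamma$ and unit vectors $\xi$ for which the norm of the image of $\xi$ tends to one. We may assume that $x$ and $\xi$ converge. By the inequalities above, all intermediate vectors have the same limit as $\xi$, and the corresponding quadratic forms of $I-S$ tend to zero. Since $I-E_j\geq I-(I+C_j^TC_j)^{-1}$, the limit is a unit vector annihilated by all $C_j$ and by $O_{ij}$ on all edges. This contradicts Lemma~\ref{detect}(b) and proves the claim.

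Now use \eqref{update} with a constant $\lambda$ and
\[
K=(1-\lambda)\Phi_iE_i\begin{bmatrix}0&\gamma C_i^T&\delta O_{ij}^T\end{bmatrix},
\]
where the matrices are evaluated at $\hat x_j$. Because $I-\gamma E_iC_i^TC_i=E_i$, the linearization of this update at $e=0$ is
\begin{equation}\label{linear}
e_i\leftarrow\lambda e_i+(1-\lambda)\Phi_iE_i(P_j-\delta O_{ij}^TJ_{ij})e_j.
\end{equation}
Apply one sweep of \eqref{linear} with $\lambda=0$. Afterwards $e_i=\Phi_iE_i\zeta_i$ for all $i$, with $\max_i|\zeta_i|$ bounded by a constant times the initial error. Further updates with $\lambda=1/2$ preserve this form. Using $P_j\Phi_j=I-Q_jC_j$, they read
\begin{equation}\label{zeta}
\zeta_i\leftarrow\tfrac12\zeta_i+\tfrac12(A_{ij}-Q_jC_jE_j)\zeta_j.
\end{equation}

Omit the terms $Q_jC_jE_j$ for the moment, and perform $\ell$ sweeps. Each $\zeta_i$ is then a convex combination of products of matrices $A_{ij}$ applied to the initial vectors. All these products have norm at most one. One of them follows the chosen walk to $i$, taking its $k$th edge in the $k$th sweep and staying put otherwise. Its weight is at least $2^{-\ell N^2}$. Hence $\max_i|\zeta_i|$ contracts by the factor $1-\epsilon2^{-\ell N^2}$, which does not depend on $\gamma$. The omitted terms are $O(\gamma^{-1/2})$ uniformly on $X$. We can therefore fix $\gamma$ such that $\ell$ sweeps of \eqref{zeta} form a uniform contraction.

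With sufficiently many sweeps, the complete linear map has norm at most $1/8$ on $X$. Replacing $\lambda=0$ in the first sweep by a small positive number keeps the norm below $1/4$. By Lemma~\ref{affine}, the result is the linearization at $e=0$ of a program $\Lambda$. The second derivatives of $\Lambda$ are bounded, so a suitable $\rho$ exists.
\end{proof}

We turn to large errors. The following program is built for one guess $x^*$. Like every program, it leaves $e=0$ fixed whether or not the guess is right.

\begin{lemma}\label{guess}
Let $x^*\in X$ and $R\geq\rho$. There are a program $S$ and a neighbourhood $U^*$ of $x^*$ such that $S(x,\Ball_R)\subset\Ball_\rho$ for all $x\in U^*\cap X$.
\end{lemma}

\begin{proof}
Put $s_i^*=\phi_i(x^*)$ and $W_{ij}^*=W_{ij}(x^*,s_j)$. The latter is a known function of $\mu_j$. For the pair $(j,i)$, first apply \eqref{update} with
\[
\lambda=\frac1{1+|W_{ij}^*|^2},\qquad K=\lambda\,\big(s_i^*-\phi_i(\hat x_j)\big)(W_{ij}^*)^T.
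\]
Then apply the time-one map of
\[
s_i'=-|u_{ij}|^2(s_i-s_i^*).
\]
This vector field is consistent and its solutions are bounded in forward time. Hence both maps are admissible. Let $S_0$ be one sweep of them.

Suppose that $x=x^*$, so that $e_i=s_i-s_i^*$ and $W_{ij}=W^*_{ij}$. Then $KW_{ij}=(1-\lambda)(s_i^*-\phi_i(\hat x_j))$, and the first map is $e_i\leftarrow\lambda e_i$. The second map multiplies $e_i$ by $\exp(-\int_0^1|u_{ij}|^2)$. Thus $|S_0(x^*,e)|\leq|e|$. Equality requires every map in the sweep to fix $e$. In that case each edge $(j,i)$ satisfies
\begin{equation}\label{alternative}
e_i=0\qquad\text{or}\qquad (u_{ij},W_{ij})=0.
\end{equation}
If $e_j=0$ for some $j$, then $\hat x_j=x^*$ and $u_{ij}=e_i$. So \eqref{alternative} gives $e_i=0$ for each edge leaving $j$, and strong connectivity gives $e=0$. If no $e_j$ is zero, then all residuals vanish, which contradicts Lemma~\ref{detect}(a).

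Therefore $|S_0(x^*,e)|<|e|$ for $e\neq0$. The decrease is uniform on the compact set $\rho/2\leq|e|\leq R$, so an iterate of $S_0(x^*,\cdot)$ maps $\Ball_R$ into $\Ball_{\rho/2}$. Let $S$ be a program that agrees with this iterate on $X\times\Ball_R$. Its continuity gives $U^*$.
\end{proof}

\begin{lemma}\label{contract}
There is a program $\Psi$ such that $|\Psi(x,e)|\leq|e|/4$ for all $x\in X$ and all $e$.
\end{lemma}

\begin{proof}
For $0<\lambda<1$, let $Z_\lambda$ be a sweep of the flow steps with $a=(\ln\lambda)u_{ij}$, that is,
\[
e_i\leftarrow\lambda e_i+(1-\lambda)\big(\phi_i(\hat x_j)-\phi_i(x)\big).
\]
The last difference is bounded, and it is also at most $c|e_j|$. Every node is updated at least once. Hence there are $R\geq\rho$ and $L_0\geq1$, independent of $\lambda$, with
\begin{equation}\label{reset}
|Z_\lambda(x,e)|\leq\lambda|e|+R/2,\qquad |Z_\lambda(x,e)|\leq L_0|e|.
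\end{equation}

Apply Lemma~\ref{guess} with this $R$. Finitely many of the neighbourhoods, say $U_1,\dots,U_q$, cover $X$. Let $S_1,\dots,S_q$ be their programs, and choose $L_1$ with $|S_k(x,e)|\leq L_1|e|$ for all $k$. Choose $l$ with $2^l\geq L_0L_1$, and define
\[
Y_k=S_k\circ Z_{\lambda_k}\circ\Lambda^l,\qquad Y=Y_q\circ\dots\circ Y_1.
\]
For every $x\in X$ and every choice of $\lambda_k$, the map $Y_k$ sends $\Ball_\rho$ into itself. By \eqref{reset}, we can choose $\lambda_1,\dots,\lambda_q$ successively such that
\[
Z_{\lambda_k}\circ\Lambda^l\circ Y_{k-1}\circ\dots\circ Y_1(\Ball_R)\subset\Ball_R\qquad\text{for all }x\in X.
\]
If $x\in U_k$, an error that starts in $\Ball_R$ is in $\Ball_\rho$ after $Y_k$, and after each later stage. Thus $Y(x,\Ball_R)\subset\Ball_\rho$ for all $x\in X$.

Since $|Y(x,e)|\leq c|e|$, the program $\Psi_0=\Lambda^{l'}\circ Y$ satisfies $|\Psi_0(x,e)|\leq|e|/(4L_0)$ on $\Ball_R$ when $l'$ is large. It also has a global bound $|\Psi_0(x,e)|\leq L_2|e|$ with $L_2\geq 1$. Put $\Psi=\Psi_0\circ Z_\lambda$ with $\lambda=1/(8L_2)$. If $\lambda|e|\leq R/2$, then $Z_\lambda(x,e)\in\Ball_R$, and the second bound in \eqref{reset} gives $|\Psi(x,e)|\leq|e|/4$. Otherwise the first bound gives $|Z_\lambda(x,e)|\leq2\lambda|e|$, and again $|\Psi(x,e)|\leq|e|/4$.
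\end{proof}

It remains to execute a program with the observer \eqref{obs}. Fix a smooth $\beta\geq0$ with support in $[\frac13,\frac23]$ and integral one. Fix a smooth $\bar\beta$ with support in $(0,1)$ that equals one on $[\frac13,\frac23]$. Give each step a time slot of length $\tau\leq1$. In the slot of a step that belongs to $(j,i)$, all other coupling terms are zero. With $t$ measured from the start of the slot, we set
\begin{equation}\label{gains}
\begin{aligned}
\text{flow step:}\quad&\kappa_{ij}=\tau^{-1}\beta(t/\tau)\,a(s_i,y_i,\mu_j),&&B_{ij}=0;\\
\text{shift step:}\quad&\kappa_{ij}=\bar\beta(t/\tau)\big(g_i(\hat x_j)-g_i(\hat x_i)\big),&&B_{ij}=(-1)^r\tau^{-r-1}\beta^{(r)}(t/\tau)B.
\end{aligned}
\end{equation}

\begin{lemma}\label{execute}
Let a program $\Psi$ with $M$ steps be executed by \eqref{gains} on $[0,M\tau]$. There is a constant $c$, independent of $\tau\leq1$, $x(0)\in X$ and $e(0)$, such that
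\[
|e(M\tau)-\Psi(x(0),e(0))|\leq c\tau|e(0)|.
\]
Moreover $|e(t)|\leq c\tau^{-\nu M}|e(t')|$ for $0\leq t'\leq t\leq M\tau$.
\end{lemma}

\begin{proof}
We have $|x(t)-x(0)|\leq c\tau$ on this interval. By \eqref{lip} and induction, it suffices to treat one step. A node in free motion satisfies $|\dot e_k|\leq c|e_k|$. This covers skipped steps, and all nodes other than $i$.

In a flow step, $\dot e=\tau^{-1}\beta(t/\tau)V(x(t),e)+O(|e|)$, where $V\in\cB$ is the vector field of the step in error coordinates. Gronwall's inequality gives $|e(t)|\leq c|e(t')|$. By \eqref{lip} applied to $V$, replacing $x(t)$ by $x(0)$ changes the right-hand side by $O(|e|)$. A second application of Gronwall's inequality gives the first estimate.

In a shift step, $|\dot e_i|\leq c|e_i|+c\tau^{-r-1}|e_j|$ and node $j$ is free. This gives the second estimate. Outside the middle third of the slot, $|\dot e|\leq c|e|$. In the middle third,
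\[
\dot e_i=g_i(\hat x_j)-g_i(x)+B_{ij}(t)w_{ij}.
\]
The right-hand side does not depend on $s_i$, so the large excursion of $s_i$ is not fed back. The first difference contributes $O(\tau|e(0)|)$. As node $j$ is free, the $r$th time derivative of $w_{ij}$ is $\cD^rw_{ij}$. Integrating by parts $r$ times gives
\[
\int_0^\tau B_{ij}w_{ij}\,dt=\int_0^\tau\tau^{-1}\beta(t/\tau)\,B\,\cD^rw_{ij}\,dt
=B\,\cD^rw_{ij}(x(0),s_j(0))+O(\tau|e(0)|),
\]
where we used $|\cD^{r+1}w_{ij}|\leq c|e_j|$. This proves the first estimate.
\end{proof}

We can now summarize the design, and thereby prove Theorem~\ref{main}(i).

\begin{theorem}\label{final}
Assume (O) and $N\geq2$, and let $\alpha>0$. Proceed as follows.
\begin{enumerate}
\item Choose $\phi_i$ attaining \eqref{di}, and $\psi_i$ as in \eqref{inverse}.
\item Form the residuals \eqref{residuals} and the program $\Psi$ of Lemma~\ref{contract}. Let $M\geq1$ be its number of steps.
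\item Define $\kappa_{ij}$ and $B_{ij}$ by \eqref{gains}, and extend them with period $T=M\tau$.
\end{enumerate}
For all sufficiently small $\tau$, and for every strongly connected graph on $\cN$, the observer \eqref{obs} is exact and achieves robust omniscience at rate $\alpha$. Its order is $\sum_id_i$.
\end{theorem}

\begin{proof}
The gains vanish near the ends of the slots, so \eqref{obs} is smooth and periodic. It is globally Lipschitz in $(z_i,y_i,\mu_j)$. Since $e=0$ solves \eqref{error}, it is exact with $\theta_i(t,x)=\phi_i(x)-B_i(t)h_i(x)$, and $e=z-\theta(t,x)$.

For small $\tau$, Lemmas~\ref{contract} and~\ref{execute} give $|e((k+1)T)|\leq|e(kT)|/2$ for all integers $k$. An interval consists of full periods and at most two partial ones, so
\begin{equation}\label{decay}
|e(t)|\leq c\,\tau^{-2\nu M}\,2^{-(t-t_0)/(M\tau)}\,|e(t_0)|,
\end{equation}
with $c$ independent of $\tau$. Fix $\tau$ such that also $\ln2>\alpha M\tau$.

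In the presence of noise, keep the definition $e=z-\theta(t,x)$. On any interval of length at most $T$, the Lipschitz property shows that $z$ stays within $c\sup|v|$ of the noise-free solution with the same initial value. Hence $|e((k+1)T)|\leq|e(kT)|/2+c\sup|v|$. Summing the geometric series and using $|\hat x_i-x|\leq c|e_i|+c|v|$ gives \eqref{iss}.
\end{proof}

\begin{remark}
If $h_i(x)=C_ix$, let the columns of $V_i$ be an orthonormal basis of $\ker C_i$. Take $\phi_i(x)=V_i^Tx$ near $X$ and $\psi_i(s,y)=V_is+C_i^\dagger y$, where $C_i^\dagger$ is the Moore--Penrose inverse. Then
\[
\hat x_i=V_iz_i+\big(C_i^\dagger+V_iB_i(t)\big)y_i.
\]
This is the output equation of \cite{Han} with a periodic feedthrough matrix. Since $s_i=V_i^T\hat x_i$, only the estimates have to be transmitted. This proves the last statement of Theorem~\ref{main}.
\end{remark}

The functions $\kappa_{ij}$ and $B_{ij}$ were designed without knowledge of the graph. The same order therefore suffices when the graph switches. The common clock can be removed at the cost of one state per node.

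\begin{corollary}\label{variants}
Assume (O) and $N\geq2$, and let $\alpha>0$ and $v=0$.
\begin{itemize}
\item[(a)] Suppose that the graph switches among strongly connected graphs with dwell time $T_0>0$, and that node $i$ resets $z_i$ at each switch so as to keep $s_i$ continuous. For small $\tau$, all errors of the observer \eqref{obs} decay at rate $\alpha$.
\item[(b)] On a fixed strongly connected graph there is a time-invariant distributed observer of order $N+\sum_id_i$ all of whose errors decay at rate $\alpha$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The error $e$ is continuous, and \eqref{decay} holds between switches. For small $\tau$ we have $c\tau^{-2\nu M}2^{-\Delta/(M\tau)}\leq\exp(-\alpha\Delta)$ for all $\Delta\geq T_0$.

(b) Let node $i$ run and transmit a clock $\dot\vartheta_i=1+\sum_{j\in\cN_i}(\vartheta_j-\vartheta_i)$. In \eqref{obs}, replace $t$ by $\vartheta_i$ and $\dot B_i$ by $B_i'(\vartheta_i)\dot\vartheta_i$. Then \eqref{error} holds with $\vartheta_i$ in place of $t$. By strong connectivity, all $\vartheta_i-t$ converge to one constant. Each coupling term in \eqref{error} is a smooth periodic function of time multiplied by a function that is $O(|e|)$. After a shift of time, the error equation therefore differs from the original one by $o(1)|e|$. By Gronwall's inequality, the error contracts by at most $1/2+o(1)$ per period. This suffices because $\ln 2>\alpha T$.
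\end{proof}

\section{Minimality and the role of the assumptions}\label{minimality}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Exactness gives $G_i(0,\theta_i(0,x),h_i(x))=x$ on $X$. Hence $\col(\theta_i(0,\cdot),h_i)$ is injective on $X$. We may differentiate the identity in the interior of $X$, and the result extends to $X$ by continuity. So this map also has rank $n$ on $X$, and $k_i\geq d_i$.
\end{proof}

For linear sensors and large rates, giving up exactness does not help.

\begin{proposition}
Let $h_i(x)=C_ix$ and $\alpha>\alpha_0:=\max\{0,\max_X(-\mathrm{div}f)\}$. Suppose that an observer \eqref{general}, started from a fixed state, satisfies $|z_i(t)|\leq c$ and $|\hat x_i(t)-x(t)|\leq c\exp(-\alpha t)$ for all $t\geq0$ and $x(0)\in X$. Suppose also that $G_i$ is Lipschitz on bounded sets, uniformly in $t$. Then $k_i\geq n-p_i$.
\end{proposition}

\begin{proof}
Assume that $k_i+p_i\leq n-1$. At each time, the possible estimates lie in a uniformly Lipschitz image of a fixed bounded subset of $\R^{k_i+p_i}$. For $\epsilon\leq1$ this image is covered by $c\epsilon^{1-n}$ balls of radius $\epsilon$, so its $\epsilon$-neighbourhood has volume at most $c\epsilon$. The set of possible states $x(t)$ thus has volume $O(\exp(-\alpha t))$. By Liouville's formula its volume is at least $\exp(-\alpha_0t)\,\mathrm{vol}\,X$, which is a contradiction for large $t$.
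\end{proof}

We finally examine the assumptions (O) and $N\geq2$. We use the following standard criterion. \emph{If $f$ and $h$ are analytic, distinct states in $X$ produce distinct outputs on $[0,\infty)$, and the linearization along every trajectory in $X$ is observable on $[0,\infty)$, then (O) holds.} Indeed, by analyticity in $t$, at each $x\in X$ some $\partial H_\nu$ has rank $n$. By compactness one $\nu$ serves for all $x$, and this $H_\nu$ separates all sufficiently close pairs in $X$. The remaining pairs form a compact set. Each of them, together with nearby pairs, is separated by some $H_{\nu'}$, so a single index suffices.

\begin{proposition}\label{necessary}
Let $f$ and $h$ be analytic, and let $L$ be a Lipschitz constant of $f$ on $X$. If an exact observer of any order, distributed or centralized, satisfies \eqref{iss} with $\alpha>L$, then (O) holds.
\end{proposition}

\begin{proof}
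Let $x(t)$ and $x'(t)$ be trajectories in $X$. Apply \eqref{iss} to $x(t)$, with $v=h(x')-h(x)$ and $z(0)=\theta(0,x'(0))$. By exactness $\hat x_i=x'$, so
\[
\exp(-Lt)|x'(0)-x(0)|\leq|x'(t)-x(t)|\leq c\exp(-\alpha t)|x'(0)-x(0)|+c\sup_{[0,t]}|v|.
\]
For a fixed large $t$ this yields $|x'(0)-x(0)|\leq c\sup_{[0,t]}|h(x')-h(x)|$. Letting $x'(0)$ tend to $x(0)$ gives the same bound for the linearization, first at interior points and then on $X$ by continuity. The criterion applies.
\end{proof}

For analytic plants, the existence of arbitrarily fast robust centralized observers is therefore equivalent to the existence of arbitrarily fast robust distributed observers of order $\sum_id_i$.

\begin{example}\label{single}
Theorem~\ref{main}(i) fails for $N=1$. On the forward invariant set $X=[-2,2]\times[0,2]$ consider
\[
\dot x_1=-x_1+\pi(x_2),\qquad\dot x_2=x_2(1-x_2),\qquad y=x_1,
\]
with $\pi(\xi)=\xi(\xi-\frac12)(\xi-\frac32)$. Here $d_1=1$.

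The output determines $x_1(0)$ and $\pi(x_2(t))=y+\dot y$. With $\xi=x_2(0)$ and $\eta=\exp(-t)$ we have $x_2(t)=\xi/(\xi+(1-\xi)\eta)$. For $\xi=0$ and $\xi=1$, the function $\pi(x_2(t))$ is the constant $0$ and $-\frac14$ respectively. Otherwise it is a rational function of $\eta$ whose only pole is $\xi/(\xi-1)$. In all cases it determines $\xi$. Its derivative with respect to $\xi$ is $\pi'(x_2(t))\,\eta/(\xi+(1-\xi)\eta)^2$. This is not identically zero, because $\pi'$ has finitely many zeros and vanishes at neither $0$ nor $1$. By the criterion, (O) holds.

Suppose that $\dot z=F(t,z,y)$, $\hat x=G(t,z,y)$ is an exact observer of order one. Then $\partial_{x_2}\theta$ never vanishes on $X$, and we may take it to be positive. Let the plant rest at the origin, so that $y\equiv0$. Put $z_-(t)=\theta(t,0,\frac12)$ and $z_+(t)=\theta(t,0,\frac32)$. Exactness gives $\partial_t\theta+(\partial_x\theta)f=F(t,\theta,x_1)$ on $X$, and therefore
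\[
F(t,z_-,0)-\dot z_-=\tfrac14\,\partial_{x_2}\theta>0,\qquad
F(t,z_+,0)-\dot z_+=-\tfrac34\,\partial_{x_2}\theta<0.
\]
A solution that starts between $z_-$ and $z_+$ stays there. Its estimate remains in $\{0\}\times[\frac12,\frac32]$ and does not approach the origin. Thus no exact observer of order one converges globally, whatever its time dependence.

Now connect this sensor in both directions to a second node that measures nothing. By Theorem~\ref{main}, one state at the sensor and two at the other node suffice for every rate. If the second node also measures $x_1$, one state at each node suffices.
\end{example}

\section{Conclusions}

We have determined the minimal order of exact, robustly convergent distributed observers for strongly differentially observable plants on compact sets, when each estimate is formed from the local state and measurement and the gains may depend on time. On every strongly connected graph with at least two nodes it equals $\sum_id_i$. In particular, the order $Nn-\sum_ip_i$ of \cite{Han} is attainable and minimal for nonlinear dynamics with linear sensors.

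The construction is an existence proof. The number of guesses may be exponential in $n$, and the gains and the constant in \eqref{iss} may be very large. It would be useful to know how much they can be reduced by a few additional states. For time-invariant observers, Corollary~\ref{variants} comes within one state per node of $\sum_id_i$. We do not know whether that state can always be removed.

\end{document}
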